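\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathsf{D}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Binomial Channel with a Random Number of Trials:\\ Support Growth and Loss of Discreteness under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-achieving input of the binomial channel with $n$ trials has finitely many mass points. In composite DNA storage, the number of trials is a random variable $N$, independent of the input and seen only by the receiver. We show that the far tail of $N$ can greatly enlarge the support of the optimal input, and can destroy its discreteness.

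Assume $\bbE N<\infty$, fix $\delta\in(0,1/4]$, and let $\Psi(m)=-\log\bbP[N\ge m]$. We prove that if $\sum_{m\le M}(\Psi(m)/m)^{3/2}$ is below a constant depending only on $\delta$, then on $[\delta,1-\delta]$ every optimal input is close to the arcsine law down to scale $M^{-2/3}$. If this condition holds with $M=\infty$, the optimal input has a smooth positive density on that interval. For Poisson--log-normal $N$ of fixed shape, the optimal input is ternary at small mean and has such a density at large mean. For negative binomial $N$ of fixed shape, the support is finite, but its size grows at least linearly in the mean. For $N=n$, the theorem gives at least order $n^{2/3}$ mass points. We do not prove matching upper bounds.
\end{abstract}

\section{Introduction}
Let $N$ be a nonnegative integer random variable with probabilities $p_n=\bbP[N=n]$. This paper concerns the channel with input $X\in[0,1]$, output $(N,Y)$, and law
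\begin{equation}\label{eq:channel}
P_{N,Y|X}(n,y|x)=p_n\,b_{n,y}(x),\qquad b_{n,y}(x)=\binom ny x^y(1-x)^{n-y},\quad 0\le y\le n .
\end{equation}
We call $N$ the \emph{depth}, and assume throughout that $\bbE N<\infty$ and $\bbP[N\ge2]>0$. The capacity is
\begin{equation}
\sfC=\max_{P_X}I(X;N,Y)=\max_{P_X}\sum_n p_n\,I(X;Y\mid N=n),
\end{equation}
and $P_{X^*}$ denotes any maximizer. A constant depth $N=n$ gives the usual binomial channel, whose capacity we write as $\sfC(n)$.

In composite DNA storage, a symbol is a mixing ratio of nucleotides, and each read returns one sample from the mixture \cite{anavy,kobovich}. With two nucleotides this is the channel \eqref{eq:channel}. The writer does not control how often a strand is read. Measured coverage is overdispersed, and it has been fitted by negative binomial \cite{erlich} and log-normal \cite{gimpel} models.

For constant depth, the optimal input is unique and has at most about $n/2$ mass points \cite{zieder}. Baniasadi, Favano, Barletta, and Dytso \cite{source} proved a lower bound of order $\sqrt{n\log\log n}$; see also \cite{favano}. Their argument compares the optimal output with the Beta-binomial law through a Chebyshev expansion, and they asked whether this viewpoint extends to related channels with discrete outputs. Numerical and heuristic work \cite{mattingly,abbott} predicts that the number of mass points grows as the $4/3$ power of the Fisher length of the input space, which here means $n^{2/3}$. For the Gaussian channel with peak amplitude $A$, the lower bound of order $A^{4/3}$ was proved by Firdaus, Barletta, and Dytso \cite{firdaus}. The exact asymptotics were found by Fan, Zou, Gao, and Wang \cite{fan} and by Li \cite{li}.

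These results count the atoms of an input already known to be discrete. Discreteness under a peak constraint goes back to Smith \cite{smith} and holds for broad classes of channels \cite{chan}. One might therefore expect a random depth with mean of order $\lambda$ to give a discrete optimal input with about $\lambda^{2/3}$ atoms. We show that this fails for both coverage models above. In the negative binomial model the exponent is at least $1$. In the log-normal model the optimal input is not discrete once $\lambda$ is large, although all moments of $N$ are finite.

\subsection{Main Contributions and Outline}
Our main result, Theorem~\ref{thm:main}, is a non-asymptotic criterion that involves only the tail of $N$. It gives a scale down to which $P_{X^*}$ follows the arcsine law away from the endpoints, and this scale is zero when the tail is heavy enough. Theorem~\ref{thm:mixed} evaluates the criterion for mixed Poisson depths. Proposition~\ref{prop:finite} gives complementary conditions for finite support. These results are stated in Section~\ref{sec:main}.

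The proof has three ingredients. The first, recalled in Section~\ref{sec:prelim}, is the Chebyshev structure used in \cite{source}. What matters here is that one basis diagonalizes the channel at every depth.

The second, in Section~\ref{sec:weighted}, is a weighted inequality that turns optimality into exponential closeness of output laws. The idea of testing the KKT conditions against a Gaussian weight and bounding a commutator comes from \cite{firdaus} and \cite[Sec.~3]{fan}. Those works treat one noise level and use upper and lower bounds on the output density. Our inequality holds uniformly over all depths $n\ge m$, including depths at which the output is far from flat.

The third, in Section~\ref{sec:proofs}, is an induction over dyadic depths. At stage $m$, we treat the depths below $m$ as a known input cost and construct a smooth positive measure that satisfies the remaining KKT equation on an interval. The weighted inequality shows that the optimizer is so close to this measure that the depths in $[m,2m)$ can also be moved into the cost. The interval shrinks at each stage, and our tail condition makes the total loss small. Section~\ref{sec:conclusion} lists what remains open.

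\subsection{Notation}
Logarithms are natural. We write $\D(\cdot\|\cdot)$ for relative entropy, $d(\cdot\|\cdot)$ for its binary version, and $h_2$ for binary entropy. The arcsine law $\mathrm{Beta}(1/2,1/2)$ is denoted by $J$, and $R_n(y)=\int b_{n,y}\,dJ$ is its Beta-binomial output. For an interval, $|E|$ is its length. For a support, $|\cdot|$ is its cardinality, possibly infinite. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions}
Since $I(X;Y\mid N=n)\le\log(n+1)$, the mutual information is weakly continuous in $P_X$, and a maximizer exists. For an input law $\mu$, put
\begin{equation}
q_n(y)=\int x^y(1-x)^{n-y}\,d\mu(x),\qquad Q_n(y)=\binom ny q_n(y),\qquad
i(x)=\sum_np_n\D(b_{n,\cdot}(x)\|Q_n).
\end{equation}
We use the following standard characterization \cite{kemperman}.

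\begin{lemma}\label{lem:kkt}
The law $\mu$ achieves capacity if and only if, for some finite constant, $i$ is at most that constant on $[0,1]$ and equals it $\mu$-almost everywhere. The constant is then $\sfC$. All optimal inputs induce the same output law.
\end{lemma}

Let $\mu$ be optimal. Since $i(1/2)<\infty$ and $\bbP[N\ge2]>0$, we have $\mu((0,1))>0$. Hence $|\log q_n(y)|\le Cn$, with $C$ depending on $\mu$, and the series for $i$ converges uniformly. Thus
\begin{equation}\label{eq:kkt}
u:=\sfC-i\quad\text{is continuous and nonnegative, and }u=0\text{ on }\supp(\mu).
\end{equation}
If $N$ is unbounded, the output law determines every moment of $\mu$, so the optimal input is unique.

\subsection{Conditional Expectation Operators}
For a function $g$ on $\{0,\dots,n\}$ and a finite signed measure $\sigma$ on $[0,1]$, let
\begin{equation}
(A_ng)(x)=\sum_yb_{n,y}(x)g(y),\qquad (B_n\sigma)(y)=\frac1{R_n(y)}\int b_{n,y}\,d\sigma .
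\end{equation}
For a function $\rho$, we write $B_n\rho=B_n(\rho J)$. This is the posterior mean of $\rho$ under the prior $J$. With $\langle\cdot,\cdot\rangle_n$ the inner product of $L^2(R_n)$,
\begin{equation}\label{eq:adjoint}
\int A_ng\,d\sigma=\langle g,B_n\sigma\rangle_n .
\end{equation}
The output at depth $m$ can be simulated from the output at depth $n\ge m$ by subsampling. Therefore
\begin{equation}\label{eq:dpi}
\|B_m\sigma\|_{L^1(R_m)}\le\|B_n\sigma\|_{L^1(R_n)},\qquad m\le n .
\end{equation}
With $p=y/n$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
b_{n,y}(x)=b_{n,y}(p)\,e^{-nd(p\|x)}\le e^{-2n(p-x)^2}.
\end{equation}
By Stirling's formula, $R_n(y)\ge c/n$ for all $y$ and $n\ge1$. If $p$ stays in a compact subset of $(0,1)$, then $R_n(y)\asymp1/n$ and $b_{n,y}(p)\asymp n^{-1/2}$.

\subsection{Orthogonal Polynomials}
Write $x=(1+\cos\vartheta)/2$ and $T_l(x)=\cos l\vartheta$. These polynomials are orthogonal in $L^2(J)$. Neither $A_n$ nor $B_n$ raises the degree of a polynomial. They multiply its leading coefficient, in degree $l$, by $n(n-1)\cdots(n-l+1)$ and by $1/((n+1)\cdots(n+l))$, respectively \cite[Sec.~II]{source}. Since $A_nB_n$ is self-adjoint on $L^2(J)$,
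\begin{equation}\label{eq:eigen}
A_nB_nT_l=\gamma_l(n)T_l,\qquad \gamma_l(n)=\prod_{j=1}^l\frac{n-j+1}{n+j};
\end{equation}
see also \cite{diaconis}. Note that $\gamma_l(n)=0$ for $l>n$. By \eqref{eq:adjoint}, $B_nT_l$ is orthogonal in $L^2(R_n)$ to all polynomials of degree less than $l$, and
\begin{equation}\label{eq:BT}
|B_nT_l|\le1,\qquad \langle B_nT_l,B_nT_l\rangle_n\le\gamma_l(n).
\end{equation}
Applying $\log(1+t)\le t$ to the factors in \eqref{eq:eigen} and to their reciprocals gives, for $l\ge1$,
\begin{equation}\label{eq:gamma}
\gamma_l(n)\le e^{-l^2/(n+l)},\qquad\text{and}\qquad \gamma_l(n)\ge e^{-2l^2/n}\ \text{ if }n\ge2l .
\end{equation}

\subsection{The Reference Input}
Let $c_n$ be the mutual information of the input $J$ at depth $n$, and put $d_n(x)=\D(b_{n,\cdot}(x)\|R_n)-c_n$. Both $c_n$ and $\sfC(n)$ equal $\frac12\log\frac{n\pi}{2e}+o(1)$ \cite{xie}, \cite[Thms.~1 and 2]{source}. So does $\D(b_{n,\cdot}(x)\|R_n)$ for each fixed $x\in(0,1)$ \cite{clarke}. We need the last fact in a complex neighborhood.

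\begin{lemma}\label{lem:dn}
The functions $d_n$ extend holomorphically to $\Omega=\{x\in\mathbb C:|x|<1,\ |1-x|<1\}$, and $d_n\to0$ uniformly on compact subsets of $\Omega$.
\end{lemma}
\begin{IEEEproof}
We use $(A_ng)'=nA_{n-1}[g(\cdot+1)-g]$. For the prior $J$ we have $q_n(y+1)/q_n(y)=(y+\frac12)/(n-y-\frac12)$. Hence $d_n'(x)=e_n(x)-e_n(1-x)$, where, with $Y'\sim\mathrm{Bin}(n-1,x)$,
\[
e_n(x)=n\,\bbE\log\frac{nx}{Y'+\frac12}
=n\int_0^\infty\Big[e^{-s/2}(1-x+xe^{-s})^{n-1}-e^{-nxs}\Big]\frac{ds}s .
\]
Let $x$ range over a compact subset of $\Omega$. Both $1-x+xe^{-s}$ and $e^{-xs}$ have modulus at most $e^{-c\min(s,1)}$, and they differ by $O(s^2)$ for $s\le1$. So the bracket is $O((s+ns^2)e^{-cns})$ for $s\le1$, and the range $s\ge1$ contributes $O(ne^{-cn})$ to $e_n$. Thus the $e_n$ are holomorphic and locally uniformly bounded on $\Omega$. Since $d_n\to0$ pointwise on $(0,1)$, Vitali's theorem gives the claim.
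\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{A Tail Criterion}
For $m\ge1$ and $M\in\{1,2,\dots\}\cup\{\infty\}$, define
\begin{equation}
\Psi(m)=-\log\bbP[N\ge m],\qquad \Sigma(M)=\sum_{m=1}^{M}\Big(\frac{\Psi(m)}m\Big)^{3/2}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/4]$ there are constants $\eps_\delta>0$ and $C_\delta<\infty$, independent of the law of $N$, with the following property. Suppose that $\bbE N<\infty$ and $\Sigma(M)\le\eps_\delta$. Then every capacity-achieving input satisfies
\begin{equation}\label{eq:main}
|P_{X^*}(E)-J(E)|\le\delta J(E)+C_\delta M^{-2/3}\qquad\text{for every interval }E\subseteq[\delta,1-\delta].
\end{equation}
If $M=\infty$, then $dP_{X^*}=\rho\,dJ$ on $[\delta,1-\delta]$, where $\rho$ is infinitely differentiable and $|\rho-1|\le\delta$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:envelope}--\ref{sec:proofmain}.
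\end{IEEEproof}

By \eqref{eq:main}, every subinterval of $[\delta,1-\delta]$ of length $CM^{-2/3}$ has positive mass. So, for an absolute constant $c>0$,
\begin{equation}\label{eq:count}
\Sigma(M)\le\eps_{1/4}\quad\Longrightarrow\quad|\supp(P_{X^*})|\ge cM^{2/3}.
\end{equation}
The criterion allows depths of order $M$ to have probability as small as $e^{-cM^{1/3}}$. Such depths contribute very little to the capacity, yet they force fine structure on the optimizer. This has two consequences for the channel studied in \cite{source}.

\begin{cor}\label{cor:fixed}
Let $n\ge2$ and $\delta\in(0,1/4]$.
\begin{itemize}
\item If $N=n$, then $|\supp(P_{X^*})|\ge cn^{2/3}$ for an absolute constant $c>0$.
\item There is a depth $N$ with all moments finite and $\bbP[N\ne n]\le e^{-c_\delta n^{1/3}}$ whose optimal input has a smooth positive density on $[\delta,1-\delta]$. Here $c_\delta>0$ depends only on $\delta$.
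\end{itemize}
\end{cor}
\begin{IEEEproof}
If $N=n$, then $\Sigma(n)=0$. For the second statement, take $\Psi(m)=0$ for integers $m\le n$ and $\Psi(m)=c_\delta n^{1/12}m^{1/4}$ for integers $m>n$. Then $\Sigma(\infty)\le8c_\delta^{3/2}$, which is at most $\eps_\delta$ if $c_\delta$ is small.
\end{IEEEproof}

\subsection{Overdispersed Depth}
Suppose that, given a random gain $W$, the depth is Poisson with mean $\lambda W$. A gamma gain gives the negative binomial law, and a log-normal gain gives the Poisson--log-normal law.

\begin{theorem}\label{thm:mixed}
Fix the law of $W$. Assume that $W>0$ almost surely, that $\bbE W<\infty$, and that for some $b,\beta>0$,
\begin{equation}\label{eq:weibull}
\bbP[W\ge s]\ge e^{-bs^\beta},\qquad s\ge1 .
\end{equation}
Then there is $c>0$, independent of $\lambda$, such that the following hold.
\begin{itemize}
\item If $\beta>1/3$, then $|\supp(P_{X^*})|\ge c\lambda^{2\beta/(3\beta-1)}$ for all large $\lambda$.
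\item If $\beta=1/3$, then $|\supp(P_{X^*})|\ge e^{c\sqrt\lambda}$ for all large $\lambda$.
\item If $\beta<1/3$, then for each $\delta\in(0,1/4]$ and all large $\lambda$, the input $P_{X^*}$ has a smooth positive density on $[\delta,1-\delta]$. The total mass of its singular part tends to zero as $\lambda\to\infty$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofmixed}.
\end{IEEEproof}

\subsection{Conditions for Finite Support}
The first two parts of the next result adapt classical arguments \cite{smith,zieder} to random depth.

\begin{prop}\label{prop:finite}
The following hold for the channel \eqref{eq:channel}.
\begin{enumerate}
\item If $\bbE N^2<\infty$, then $0$ and $1$ are isolated mass points of $P_{X^*}$.
\item If $\bbE e^{sN}<\infty$ for some $s>0$, then $\supp(P_{X^*})$ is finite.
\item If $\sum_{n\ge3}n^2p_n\le p_2/8$, then an input with support $\{0,\frac12,1\}$ achieves capacity.
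\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Section~\ref{sec:prooffinite}.
\end{IEEEproof}

For the two coverage models, these results combine as follows.
\begin{itemize}
\item \emph{Negative binomial depth.} A gamma gain satisfies \eqref{eq:weibull} with $\beta=1$, and $N$ has an exponential moment. The support is finite for every $\lambda$ and has at least $c\lambda$ points for large $\lambda$.
\item \emph{Poisson--log-normal depth.} As $\lambda\to0$, we have $p_2\sim\frac12\lambda^2\bbE W^2$, while $\sum_{n\ge3}n^2p_n\le\frac32\bbE[N(N-1)(N-2)]=\frac32\lambda^3\bbE W^3$. So the unique optimal input is ternary for small $\lambda$. Condition \eqref{eq:weibull} holds for every $\beta>0$. So for large $\lambda$ the optimal input has isolated atoms at $0$ and $1$ and a smooth positive density on $[\delta,1-\delta]$.
\end{itemize}

\section{On a Weighted Inequality That Is Uniform in the Depth}\label{sec:weighted}
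Let $\nu=\mu-\rho J$ and $\ell_n=\log(B_n\mu/B_n\rho)$. By \eqref{eq:adjoint}, $\int A_n\ell_n\,d\nu\ge0$, because $\ell_n$ and $B_n\nu$ have the same sign. This section shows that the positivity survives localization, with an error that does not depend on $n$. Write $\theta(x)=\log\frac x{1-x}$.

\begin{theorem}\label{thm:weighted}
Fix $\delta\in(0,1/4]$ and $C_0>0$. There are constants $\kappa\in(0,1]$, $C$ and $m_1$, depending only on $\delta$ and $C_0$, such that the following holds. Let
\[
m\ge m_1,\qquad\Lambda\ge m^{3/10},\qquad w=\kappa^{-1}\Lambda^{3/2}m^{-1/2},\qquad U=[z-w,z+w]\subseteq[\delta/2,1-\delta/2].
\]
Let $\mu$ be a probability measure on $[0,1]$ with $\mu([\frac14,\frac34])\ge\frac14$ and
\begin{equation}\label{eq:masshyp}
\mu(E)\le C_0m^{-1/2}\quad\text{for all intervals }E\subseteq U\text{ with }|E|\le m^{-1/2}.
\end{equation}
Let $\rho:[0,1]\to[\frac12,2]$ be measurable, define $\nu$ and $\ell_n$ as above, and put
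\[
\chi(x)=\exp\big(-\Lambda w^{-2}(\theta(x)-\theta(z))^2\big),\qquad\sigma=\chi\mathbf 1_U\,\nu .
\]
Then for every $n\ge m$ there is a number $\cE_n\ge0$ such that
\begin{align}
\int A_n\ell_n\,d\sigma&\ge\tfrac14\cE_n-Ce^{-\Lambda},\label{eq:Wa}\\
\|B_n\sigma\|_{L^1(R_n)}&\le C\big(\sqrt{\cE_n}+e^{-\Lambda/2}\big),\label{eq:Wb}\\
|A_n\ell_n(z)|&\le C\big(n\sqrt{\cE_n}+e^{-\Lambda}\big).\label{eq:Wc}
\end{align}
\end{theorem}

The proof uses a sampling inequality of Plancherel--P\'olya type.

\begin{lemma}\label{lem:poly}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha\ge1$, and let $k$ be large in terms of $\alpha$. If $P$ is a polynomial of degree at most $k$ and $\Gamma$ is a translate of $h\mathbb Z$ with $hk^2\le c_0$, then
\[
\sum_{t\in\Gamma\cap[-1,1]}\ \sup_{\xi\in\mathbb C,\,|\xi|\le\alpha/k}|P(t+\xi)|^2\le C_\alpha\sum_{t\in\Gamma\cap[-3,3]}|P(t)|^2 .
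\]
\end{lemma}
\begin{IEEEproof}
The left side is at most $h^{-1}\int_{-2}^2\sup_{|\xi|\le2\alpha/k}|P(t+\xi)|^2dt$. Let $H(\varphi)=P(3\cos\varphi)\sin\varphi$, a trigonometric polynomial of degree at most $k+1$. If $t=3\cos\varphi\in[-2,2]$ and $|\xi|\le2\alpha/k$, then $t+\xi=3\cos(\varphi+\xi')$ with $|\xi'|\le2\alpha/k$ and $|\sin(\varphi+\xi')|\ge\frac12$. Parseval's identity gives $\|H^{(r)}\|_2\le(k+1)^r\|H\|_2$. Summing the Taylor series of $H$,
\[
\Big\|\sup_{|\xi'|\le2\alpha/k}|H(\cdot+\xi')|\Big\|_2\le e^{4\alpha}\|H\|_2 .
\]
Since $\|H\|_2^2\le\int_{-3}^3|P|^2$, the left side in the lemma is at most $C_\alpha h^{-1}\int_{-3}^3|P|^2$.

Now put $g=|P|^2$, and split $[-3,3]$ into intervals of length at most $2h$, each containing one grid point. Then
\[
\int_{-3}^3g\le2h\sum_{\Gamma\cap[-3,3]}g+2h\int_{-3}^3|g'|.
\]
The $L^2$ Markov inequality $\|P'\|_2\le Ck^2\|P\|_2$ on $[-3,3]$ \cite{hille} gives $\int|g'|\le Ck^2\int g$. For small $c_0$, the last term can be absorbed into the left side.
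\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weighted}]
Constants in this proof do not depend on $\kappa\le1$, which is fixed at the end. Fix $n\ge m$, and write $p=y/n$, $\ell=\ell_n$ and $f=B_n\nu$. Define
\[
\cY=\{y:|p-z|\le w/2\},\qquad \cE_n=\sum_{y\in\cY}R_n(y)\chi(p)\ell(y)f(y).
\]
We have $\frac12\le B_n\rho\le2$ and $4^{-n-1}\le B_n\mu\le Cn$. Hence
\begin{equation}\label{eq:elem}
|\ell|\le Cn,\qquad f^2\le(B_n\mu+B_n\rho)\,\ell f,\qquad \ell^2\le2(1+|\ell|)\,\ell f .
\end{equation}
Call a quantity \emph{negligible} if it is at most $Cn^Ce^{-nw^2/8}$. Since $nw^2\ge\Lambda^3n/m$, such a quantity is at most $e^{-\Lambda}$ for all $n\ge m$, provided $m_1$ is large. By \eqref{eq:pinsker}, pairs $(x,y)$ with $|x-p|\ge w/4$ contribute negligibly to the sums below.

\emph{Step 1: Outputs outside $\cY$.}
On these outputs, the part of $\sigma$ in $|x-z|\le w/4$ contributes negligibly. The rest of $\sigma$ has the form $\omega\nu$ with $0\le\omega\le e^{-\Lambda}$, because $\theta'\ge4$. If $\ell\ge0$ then $\ell B_n\rho\le B_n\mu$, and if $\ell<0$ then $|\ell|B_n\mu\le B_n\rho$. In both cases,
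\[
\ell\,B_n(\omega\nu)\ge-e^{-\Lambda}(B_n\mu+B_n\rho).
\]
Since $\sum_yR_n(B_n\mu+B_n\rho)\le3$, we obtain
\begin{equation}\label{eq:outside}
\sum_{y\notin\cY}R_n\,\ell\,B_n\sigma\ge-Ce^{-\Lambda},\qquad\sum_{y\notin\cY}R_n|B_n\sigma|\le Ce^{-\Lambda}.
\end{equation}

\emph{Step 2: Pointwise bounds on the commutator.}
For $y\in\cY$, define $r(y)$ by
\[
B_n\sigma(y)=\chi(p)\,(f(y)+r(y)).
\]
Splitting $U$ into intervals of length at most $n^{-1/2}$ and using \eqref{eq:masshyp} gives
\begin{equation}\label{eq:mass}
\int_Ue^{-n(t-x)^2}d|\nu|(x)\le Cm^{-1/2},\qquad t\in\mathbb R .
\end{equation}
The function $F(q)=\sqrt n\int_Ue^{-nd(q\|x)}d\nu(x)$ is holomorphic for $0<\operatorname{Re}q<1$. Since $\partial_q^2d(q\|x)=1/(q(1-q))$, we have $\operatorname{Re}d(t+is\|x)\ge d(t\|x)-Cs^2$ for $t\in[\delta/4,1-\delta/4]$. For such $t$ and real $s$,
\begin{equation}\label{eq:Fgrowth}
|F(t+is)|\le C\sqrt{n/m}\;e^{Cns^2}.
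\end{equation}
Introduce the entire function
\[
G_p(v)=\sqrt n\int_Ue^{v(\theta(x)-\theta(p))-nd(p\|x)}d\nu(x).
\]
The identity $d(q\|x)-d(q\|p)=d(p\|x)-(q-p)(\theta(x)-\theta(p))$ gives $G_p(v)=F(p+v/n)\,e^{nd(p+v/n\|p)}$ for $|v|\le\sqrt{n/\Lambda}$. Therefore
\begin{equation}\label{eq:Gdisc}
\sup_{|v|\le\sqrt{n/\Lambda}}|G_p(v)|\le CF^\#(p),\qquad\text{where}\quad F^\#(p)=\sup_{|\xi|\le(n\Lambda)^{-1/2}}|F(p+\xi)| .
\end{equation}

Let $Z$ be standard normal and put
\[
V=-2\Lambda w^{-2}(\theta(p)-\theta(z))+i\sqrt{2\Lambda}\,w^{-1}Z .
\]
Then $\chi(x)/\chi(p)=\bbE e^{V(\theta(x)-\theta(p))}$. Set $a_y=b_{n,y}(p)/(\sqrt nR_n(y))\asymp1$. Up to negligible terms,
\begin{equation}\label{eq:frep}
f(y)=a_yF(p),\qquad r(y)=a_y\bbE[G_p(V)-G_p(0)].
\end{equation}
Since $\Lambda/w=\kappa\sqrt{m/\Lambda}$,
\begin{equation}\label{eq:V}
|V|\le C\kappa\sqrt{m/\Lambda}\,\big(1+|Z|/\sqrt\Lambda\big),\qquad|\operatorname{Re}V|\le\sqrt n .
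\end{equation}
Use $|e^{Vt}-1|\le|Vt|e^{|t\operatorname{Re}V|}$ with $t=\theta(x)-\theta(p)$, together with Pinsker's inequality and \eqref{eq:mass}. This gives
\[
|G_p(V)-G_p(0)|\le C|V|m^{-1/2}\le C\Lambda^{-1/2}(1+|Z|).
\]
It follows that $|r|\le\frac18$ on $\cY$ when $m_1$ is large, and that the event $|Z|>\sqrt\Lambda$ contributes at most $Ce^{-\Lambda/2}$ to $r$.

On the complementary event, $|V|$ is at most $C\kappa\sqrt{m/n}$ times the radius of the disc in \eqref{eq:Gdisc}. For small $\kappa$, the Schwarz lemma applies and yields
\begin{equation}\label{eq:rpoint}
|r(y)|\le C\kappa\sqrt{m/n}\;F^\#(p)+Ce^{-\Lambda/2}.
\end{equation}

\emph{Step 3: A mean-square bound.}
We claim that
\begin{equation}\label{eq:PP}
\frac1n\sum_{y\in\cY}\chi(p)F^\#(p)^2\le\frac Cn\sum_{y\in\cY}\chi(p)F(p)^2+C\frac nm e^{-\Lambda}.
\end{equation}
For $|p-z|>w/4$ we have $\chi(p)\le e^{-\Lambda}$, so \eqref{eq:Fgrowth} handles these terms.

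Put $s=\sqrt{\Lambda/n}$, so that $s\le w/\Lambda$. Cover $[z-w/4,z+w/4]$ by intervals $[t_j-s,t_j+s]$ whose centers lie in it and are $s$ apart. The tripled intervals have bounded overlap and lie in $[z-w/2,z+w/2]$. On each of them, $\log\chi$ varies by at most $Cs\Lambda/w\le C$.

By \eqref{eq:Fgrowth}, $|F(t_j+s\xi)|\le\sqrt{n/m}\,e^{C\Lambda}$ for $|\xi|\le10$. So its Taylor polynomial in $\xi$, of a suitable degree $k\asymp\Lambda$, approximates it within $\sqrt{n/m}\,e^{-\Lambda}$ on $|\xi|\le5$. In the variable $\xi$, the radius in the definition of $F^\#$ is $1/\Lambda$, and the points $y/n$ form a grid of spacing $h=(n\Lambda)^{-1/2}$. Moreover,
\[
hk^2\le C\Lambda^{3/2}m^{-1/2}=C\kappa w\le C\kappa .
\]
For small $\kappa$, Lemma~\ref{lem:poly} applies to the Taylor polynomial. Multiplying its conclusion by $\chi(t_j)/n$ and summing over $j$ proves \eqref{eq:PP}.

By \eqref{eq:Fgrowth} and \eqref{eq:frep}, $B_n\mu\le C\sqrt{n/m}$ on $\cY$. So \eqref{eq:elem} gives $f^2\le C\sqrt{n/m}\,\ell f$ there. Combining this with \eqref{eq:frep}, \eqref{eq:rpoint} and \eqref{eq:PP},
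\begin{equation}\label{eq:rmean}
\sum_{\cY}R_n\chi r^2\le C\kappa^2\frac mn\sum_{\cY}R_n\chi f^2+Ce^{-\Lambda}\le C\kappa^2\cE_n+Ce^{-\Lambda}.
\end{equation}

\emph{Step 4: Conclusion.}
Let $y\in\cY$. If $|f|\ge2|r|$, then $|\ell r|\le\frac12\ell f$. Otherwise $|f|\le\frac14$, so $|\ell|\le4|f|\le8|r|$. In both cases,
\[
\ell(f+r)\ge\tfrac12\ell f-8r^2 .
\]
Multiply by $R_n\chi$, sum over $\cY$, and use \eqref{eq:adjoint}, \eqref{eq:outside} and \eqref{eq:rmean}. For small $\kappa$, this proves \eqref{eq:Wa}.

By \eqref{eq:elem} and Cauchy--Schwarz, $\sum_\cY R_n\chi|f|\le\sqrt{3\cE_n}$. Together with \eqref{eq:outside} and \eqref{eq:rmean}, this proves \eqref{eq:Wb}.

Finally, $\Lambda w^{-2}\le m\Lambda^{-2}$, so \eqref{eq:pinsker} gives $b_{n,y}(z)\le\chi(p)\le CnR_n(y)\chi(p)$ on $\cY$. By \eqref{eq:elem}, $\sum_\cY b_{n,y}(z)\ell(y)^2\le Cn^2\cE_n$. The other outputs contribute negligibly to $A_n\ell(z)$, and \eqref{eq:Wc} follows from Cauchy--Schwarz.
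\end{IEEEproof}

\section{Proofs}\label{sec:proofs}
Sections~\ref{sec:envelope}--\ref{sec:proofmain} prove Theorem~\ref{thm:main}. In them we assume $\Sigma(M)\le\eps\le1/12$, where $\eps$ will be chosen in terms of $\delta$. We may also assume $M\ge1/\eps$, since \eqref{eq:main} is trivial for smaller $M$ once $C_\delta\ge\eps^{-2/3}$.

\subsection{A Regular Envelope for the Tail}\label{sec:envelope}
Let $k$ range over the powers of two with $1\le k\le M/2$, and put $t_k=\Psi(k)$. If $M<\infty$, let $M'$ be the largest such $k$, and replace $t_{M'}$ by $\max\{\Psi(M'),\eps^{2/3}(M')^{1/3}\}$. If $M=\infty$, put $M'=\infty$. Since $\Psi$ is nondecreasing,
\begin{equation}\label{eq:dyadic}
\sum_kt_k^{3/2}k^{-1/2}\le2^{3/2}\Sigma(M)+\eps\le4\eps .
\end{equation}
For real $m\ge1$, define
\[
L(m)=\max\Big\{m^{3/10},\ \sup_k2t_k\min\big\{(m/k)^{3/10},(m/k)^{2/5}\big\}\Big\}.
\]
By \eqref{eq:dyadic}, $L(1)=1$. From the definition,
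\begin{equation}\label{eq:Lscale}
s^{3/10}L(m)\le L(sm)\le s^{2/5}L(m),\qquad s\ge1 .
\end{equation}
Choosing $k\in[m,2m)$ shows that $\Psi(m)\le L(m)$ for $m\le M'$. Also,
\[
L(m)^{3/2}m^{-1/2}\le m^{-1/20}+3\sum_kt_k^{3/2}k^{-1/2}\min\big\{(m/k)^{-1/20},(m/k)^{1/10}\big\}.
\]
Summing over the powers of two $m\ge m_0$ gives, with an absolute constant $C$,
\begin{equation}\label{eq:widths}
\sum_{m=2^j\ge m_0}L(m)^{3/2}m^{-1/2}\le C\big(m_0^{-1/20}+\eps\big).
\end{equation}

When $M$ is finite, we know nothing about the tail beyond $M$. To compensate, we add an auxiliary depth $n=\infty$ with weight $p_\infty=\tau:=e^{-L(M')}$. If $M=\infty$, we set $p_\infty=\tau=0$. This depth is used only to construct comparison measures, and the channel itself is unchanged. We take $A_\infty$ and $B_\infty$ to be the identity on functions, $R_\infty=J$, and $\gamma_l(\infty)=1$. Put $P_m=\bbP[N\ge m]+\tau$. Then
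\begin{equation}\label{eq:Pm}
e^{-L(m)}\le P_m\le2\qquad\text{for all }m\ge1 .
\end{equation}

\subsection{Smooth Comparison Measures}\label{sec:comparison}
Let $\phi(0)=0$ and, for $l\ge1$,
\[
\phi(l)=\inf_{k\ge1}\{L(k)+l^2/k\},
\]
where $k$ is now real. This function is nondecreasing. Replacing $k$ by $s^{10/7}k$ shows that $\phi(sl)\le s^{4/7}\phi(l)$ for $s\ge1$. Comparing $k$ with $l^{20/13}$ shows that $\phi(l)\ge l^{6/13}$. Thus $\phi(l)/l$ is nonincreasing, and
\begin{equation}\label{eq:phi}
l^{6/13}\le\phi(l)\le2l^{4/7},\qquad\phi(j+s)\le\phi(j)+\frac{4s}{7j}\phi(j)\quad(j\ge1,\ s\ge0).
\end{equation}
For $g=\sum_lg_lT_l$ and $a\ge1$, define
\[
\|g\|_a=\sum_{l\ge0}e^{a\phi(l)}|g_l| .
\]
This norm dominates $\sup_{[0,1]}|g|$, and functions of finite norm are infinitely differentiable. It is submultiplicative, because $\phi$ is subadditive and $2T_jT_l=T_{j+l}+T_{|j-l|}$.

For a positive continuous function $\rho$ and an integer $m\ge1$, let
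\[
\cT_m(\rho)=\sum_{m\le n\le\infty}\pi_nA_n\log B_n\rho,\qquad\pi_n=p_n/P_m .
\]
The next lemma inverts this map near $\rho=1$, uniformly in $m$ and in the depth law.

\begin{lemma}\label{lem:solve}
There are absolute constants $a\ge10$ and $\eta_0\in(0,\frac16]$ with the following property. If $\|\rho-1\|_a\le\eta_0$ and $\|h\|_{2a}\le\eta_0$, then for each $m$ there is $\rho'$ such that
\[
\cT_m(\rho')=\cT_m(\rho)+h\quad\text{on }[0,1],\qquad\|\rho'-\rho\|_a\le2\|h\|_{2a}.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:eigen}, the operator $\mathcal L=\sum_n\pi_nA_nB_n$ has eigenfunctions $T_l$ and nonincreasing eigenvalues $\bar\gamma_l=\sum_n\pi_n\gamma_l(n)$. Write $S(l)=-\log\bar\gamma_l$.

\emph{Step 1: The eigenvalues.}
By \eqref{eq:Pm}, $\sum_{n\ge k}\pi_n\ge\frac12e^{-L(k)}$ for every $k\ge1$. Let $l\ge1$. For $k\ge2l$, \eqref{eq:gamma} gives $S(l)\le2(L(k)+l^2/k)$. For $k<2l$, the same bound at $2l$ gives $S(l)\le5l\le10l^2/k$. Hence
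\begin{equation}\label{eq:S}
S(l)\le10\phi(l).
\end{equation}
Let $\tilde\bbE$ denote the average over $n$ with weights $\pi_n\gamma_l(n)/\bar\gamma_l$. By \eqref{eq:eigen}, \eqref{eq:gamma} and Jensen's inequality,
\[
1-\frac{\bar\gamma_{l+1}}{\bar\gamma_l}=\tilde\bbE\,\frac{2l+1}{n+l+1}\le\frac3l\,\tilde\bbE\log\frac1{\gamma_l(n)}\le\frac{3S(l)}l\le\frac{30\phi(l)}l .
\]
The right side is at most $\frac12$ once $l$ exceeds an absolute constant. For smaller $l$, we use $S(l+1)-S(l)\le S(l+1)\le C$. So, for an absolute constant $C_1$,
\begin{equation}\label{eq:Sinc}
S(l+1)-S(l)\le C_1\phi(l)/l,\qquad l\ge1 .
\end{equation}
Fix $a\ge10$ with $\frac47a+C_1\le a-1$.

\emph{Step 2: A multilinear bound.}
Let $j_1\ge\dots\ge j_r\ge0$, with $r\ge2$. We claim that
\begin{equation}\label{eq:multi}
\Big\|\mathcal L^{-1}\sum_n\pi_nA_n\prod_{i=1}^rB_nT_{j_i}\Big\|_a\le C^r\prod_{i=1}^re^{a\phi(j_i)}
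\end{equation}
for an absolute constant $C$. This is clear if $j_1=0$. Otherwise put $j=j_1$ and $s=j_2+\dots+j_r$. Before $\mathcal L^{-1}$ is applied, the coefficient of $T_l$ is $1$ or $2$ times
\[
\sum_n\pi_n\Big\langle B_nT_l,\prod_iB_nT_{j_i}\Big\rangle_n .
\]
By orthogonality to polynomials of lower degree, this vanishes unless $|l-j|\le s$. By \eqref{eq:BT} and Cauchy--Schwarz, its modulus is at most $\sqrt{\bar\gamma_l\bar\gamma_j}$. Using \eqref{eq:phi} and \eqref{eq:Sinc}, the left side of \eqref{eq:multi} is therefore at most
\[
2(2s+1)\,e^{a\phi(j+s)}\sqrt{\bar\gamma_j/\bar\gamma_{j+s}}\le2(2s+1)\exp\Big(a\phi(j)+(a-1)\frac{s\phi(j)}j\Big).
\]
Now $s\phi(j)/j\le\sum_{i\ge2}\phi(j_i)$, because $\phi(l)/l$ is nonincreasing. Also $2s+1\le\prod_{i\ge2}(2j_i+1)\le C^r\prod_{i\ge2}e^{\phi(j_i)}$. This proves \eqref{eq:multi}.

\emph{Step 3: Contraction.}
Expanding the logarithm gives $\mathcal L^{-1}\cT_m(1+g)=g+\mathcal N(g)$, where
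\[
\mathcal N(g)=\sum_{r\ge2}\frac{(-1)^{r-1}}r\,\mathcal L^{-1}\sum_n\pi_nA_n(B_ng)^r .
\]
By \eqref{eq:multi}, the $r$th term comes from an $r$-linear map of norm at most $C^r$. Hence $\mathcal N$ is $\frac12$-Lipschitz on the ball $\|g\|_a\le3\eta_0$, for a small absolute $\eta_0$. By \eqref{eq:S}, $\|\mathcal L^{-1}h\|_a\le\|h\|_{2a}$. With $g=\rho-1$, the map
\[
g'\mapsto g+\mathcal N(g)-\mathcal N(g')+\mathcal L^{-1}h
\]
is thus a contraction of the closed ball of radius $2\|h\|_{2a}$ about $g$. Its fixed point gives $\rho'=1+g'$.
\end{IEEEproof}

We also need cutoff functions. There is an even probability density $\psi$, supported in $[-1,1]$, with $|\hat\psi(\xi)|\le Ce^{-|\xi|^{6/7}}$ \cite{ingham}. Given an interval $E$ and $w\in(0,1]$, take the indicator of the $w/2$-neighborhood of $E$ and convolve it, in the variable $\vartheta$, with $w^{-1}\psi(\cdot/w)$. The result is a function $\zeta$ with values in $[0,1]$ that equals $1$ on $E$ and vanishes outside the $w$-neighborhood of $E$. By \eqref{eq:phi},
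\begin{equation}\label{eq:cutoff}
|\zeta_l|\le Ce^{-(wl)^{6/7}},\qquad\|\zeta\|_{5a}\le C\sum_le^{10al^{4/7}-(wl)^{6/7}}\le e^{Cw^{-2}},
\end{equation}
with absolute constants.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Let $\mu=P_{X^*}$, and let $u$ be as in \eqref{eq:kkt}. Put $\eta=\min\{\eta_0,\delta/2\}$. Let $C_0$ be three times the maximum of the arcsine density on $[\delta/2,1-\delta/2]$, and take $\kappa$ from Theorem~\ref{thm:weighted}.

We choose three more constants in this order: an absolute constant $K\ge10$, fixed in Step 3; a large power of two $m_0$, depending on $\delta$; and a small $\eps$, depending on $\delta$ and $m_0$. For powers of two $m\ge m_0$, set
\[
\Lambda_m=KL(m),\qquad w_m=\kappa^{-1}\Lambda_m^{3/2}m^{-1/2}\ge m^{-1/20}.
\]
Let $\cI_{m_0}=[\delta/2,1-\delta/2]$, and obtain $\cI_{2m}$ by removing length $2w_m$ from each end of $\cI_m$. By \eqref{eq:widths}, we can choose $m_0$ and $\eps$ so that every $\cI_m$ contains $[\delta,1-\delta]$. Since $M\ge1/\eps$, we can also ensure $m_0\le M'/K^4$.

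We say that \emph{stage $m$ holds} if there is a function $\rho_m$ such that
\begin{align}
&\|\rho_m-1\|_a\le\eta-1/m,\label{eq:H1}\\
&u=\sum_{m\le n<\infty}p_nA_n\log B_n\mu-P_m\cT_m(\rho_m)\quad\text{on }\cI_m,\label{eq:H2}\\
&\mu(E)\le C_0m^{-1/2}\quad\text{for all intervals }E\subseteq\cI_m\text{ with }|E|\le m^{-1/2}.\label{eq:H3}
\end{align}

\emph{Step 1: Stage $m_0$ holds for small $\eps$.}
Keep $m_0$ fixed, and consider any sequence of depth laws and optimal inputs with $\Sigma(M)\le\eps$, $M\ge1/\eps$ and $\eps\to0$. It suffices to show that stage $m_0$ eventually holds along every such sequence.

For each fixed integer $k$, we eventually have $\Psi(k)\le k\eps^{2/3}$. So $N\to\infty$ in probability. Integrating $i\le\sfC$ against $J$ gives
\[
0\le\sum_np_n\D(R_n\|Q_n)\le\sfC-\sum_np_nc_n\le\sum_np_n(\sfC(n)-c_n)\longrightarrow0 ,
\]
where the sums run over finite $n$. By data processing, $\D(R_n\|Q_n)$ is nondecreasing in $n$. It therefore tends to zero for each fixed $n$, and so $B_n\mu\to1$.

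In particular, all moments of $\mu$ converge to those of $J$. Since $J$ has no atoms, the distribution functions converge uniformly. Hence \eqref{eq:H3} eventually holds at $m_0$. So does $\mu([\frac14,\frac34])\ge\frac14$, because $J([\frac14,\frac34])=\frac13$.

Next, $\D(b_{n,\cdot}(x)\|Q_n)=c_n+d_n(x)-(A_n\log B_n\mu)(x)$. Thus $u=g+\sum_{m_0\le n<\infty}p_nA_n\log B_n\mu$, where
\[
g=\Big(\sfC-\sum_np_nc_n\Big)-\sum_np_nd_n+\sum_{n<m_0}p_nA_n\log B_n\mu .
\]
By Lemma~\ref{lem:dn} and the limits above, $g\to0$ locally uniformly on $\Omega$.

Let $\zeta$ be the cutoff for $\cI_{m_0}$ with $w=\delta/4$. By \eqref{eq:cutoff}, its $r$th derivative in $\vartheta$ is at most $C^{r+1}(r!)^{7/6}$. Cauchy's estimates and the Leibniz rule give the bound $o(1)\,C^r(r!)^{7/6}$ for $\zeta g$, uniformly in $r$. Integrating by parts and optimizing in $r$ gives $|(\zeta g)_l|\le o(1)\,e^{-cl^{6/7}}$. Since $\phi(l)\le2l^{4/7}$, it follows that $\|\zeta g\|_{2a}\to0$.

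Eventually $P_{m_0}\ge\frac12$. Apply Lemma~\ref{lem:solve} with $\rho=1$ and $h=-\zeta g/P_{m_0}$. This gives $\rho_{m_0}$ satisfying \eqref{eq:H1} and \eqref{eq:H2}.

\emph{Step 2: Consequences of stage $m$.}
Suppose that stage $m$ holds and that $m\le M'/K^4$. Abbreviate $L=L(m)$, $\Lambda=\Lambda_m$ and $w=w_m$. By \eqref{eq:Lscale}, $\tau\le e^{-\Lambda}$.

Let $z$ be within distance $w$ of $\cI_{2m}$, so that $[z-w,z+w]\subseteq\cI_m$. Theorem~\ref{thm:weighted} applies with $\rho=\rho_m$. In its notation, \eqref{eq:H2} reads
\[
u=\sum_{m\le n<\infty}p_nA_n\ell_n-\tau\log\rho_m\quad\text{on }\cI_m.
\]
The series converges uniformly, since $|\ell_n|\le Cn$. By \eqref{eq:kkt},
\[
\int u\,d\sigma=-\int_U\chi u\rho_m\,dJ\le0 .
\]
Summing \eqref{eq:Wa} with weights $p_n$ therefore gives
\begin{equation}\label{eq:energy}
\sum_{m\le n<\infty}p_n\cE_n\le Ce^{-\Lambda}.
\end{equation}

We draw two conclusions. First, define $h=\sum_{m\le n<2m}p_nA_n\ell_n$, a polynomial that does not depend on $z$. By \eqref{eq:Wc}, \eqref{eq:energy} and Cauchy--Schwarz,
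\begin{equation}\label{eq:hsmall}
|h|\le Cme^{-\Lambda/2}\quad\text{within distance $w$ of }\cI_{2m}.
\end{equation}

Second, \eqref{eq:dpi}, \eqref{eq:Wb}, \eqref{eq:energy} and $\bbP[N\ge m]\ge e^{-L}$ give $\|B_m\sigma\|_{L^1(R_m)}\le Ce^{L-\Lambda/2}$. Let $j=\lfloor\sqrt{mL}\rfloor\le m/2$. For $l\le j$, equations \eqref{eq:adjoint} and \eqref{eq:eigen}--\eqref{eq:gamma} yield
\begin{equation}\label{eq:moments}
\Big|\int T_l\,d\sigma\Big|=\frac{|\langle B_mT_l,B_m\sigma\rangle_m|}{\gamma_l(m)}\le Ce^{3L-\Lambda/2}\le e^{-L}.
\end{equation}
For any interval $E$, there are polynomials $S^-\le\mathbf 1_E\le S^+$ on $[0,1]$, of degree at most $j$, with $\int(S^+-S^-)\,dJ\le4/(j+1)$. They are obtained by applying Selberg's construction \cite[Ch.~1]{montgomery} to the two arcs that correspond to $E$. Their Chebyshev coefficients are bounded by an absolute constant. Since $\mu\ge0$ and $\chi\rho_m\le2$, \eqref{eq:moments} gives
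\[
\sigma(E)\le\int S^+d\sigma+2\int(S^+-\mathbf 1_E)\,dJ\le C/j .
\]
In the same way, $S^-$ gives $\sigma(E)\ge-C/j$.

Now let $E\subseteq\cI_{2m}$ have length at most $m^{-1/2}$, and choose $z\in E$. On $E$ we have $1-\chi\le C\Lambda^{-2}$, and \eqref{eq:H3} gives $|\nu|(E)\le Cm^{-1/2}$. Hence $|\nu(E)|\le C/j$. Splitting longer intervals into such pieces, we obtain
\begin{equation}\label{eq:discrepancy}
\Big|\mu(E)-\int_E\rho_m\,dJ\Big|\le C\,\frac{|E|+m^{-1/2}}{\sqrt{L(m)}}\qquad\text{for every interval }E\subseteq\cI_{2m},
\end{equation}
where $C$ depends only on $\delta$.

\emph{Step 3: Stage $m$ implies stage $2m$ when $m\le M'/K^4$.}
For large $m_0$, \eqref{eq:discrepancy} and $\rho_m\le2$ give \eqref{eq:H3} at $2m$. It remains to absorb $h$ into the comparison measure.

By \eqref{eq:adjoint}, \eqref{eq:BT}, \eqref{eq:gamma} and $|\ell_n|\le Cn$, the Chebyshev coefficients of $h$ satisfy $|h_l|\le Cme^{-l^2/(8m)}$. The definition of $\phi$ gives
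\[
5a\phi(l)\le5aL(80am)+l^2/(16m).
\]
For large $m_0$, factors of the form $Cm^2$ are at most $e^{L}$. By \eqref{eq:Lscale}, we thus have $\|h\|_{5a}\le e^{C_2L}$ with an absolute constant $C_2$.

Let $\zeta$ be the cutoff for $\cI_{2m}$ of width $w$. Since $w^{-2}\le m^{1/10}\le L$, \eqref{eq:cutoff} gives $\|\zeta h\|_{5a}\le e^{C_3L}$. By \eqref{eq:hsmall}, every Chebyshev coefficient of $\zeta h$ is at most $Cme^{-\Lambda/2}$ in modulus. Cauchy--Schwarz now gives
\[
\|\zeta h\|_{2a}\le\Big(\sup_l|(\zeta h)_l|\Big)^{1/2}\|\zeta h\|_{5a}^{1/2}\Big(\sum_le^{-a\phi(l)}\Big)^{1/2}\le e^{C_4L-\Lambda/4}.
\]
The constants $C_3$ and $C_4$ are absolute and do not depend on $K$. Fix $K=4(C_4+3)$. Since $P_{2m}\ge e^{-2L}$, we get $\|\zeta h/P_{2m}\|_{2a}\le e^{-L}$.

Lemma~\ref{lem:solve} now provides $\rho_{2m}$ with
\begin{equation}\label{eq:update}
P_{2m}\cT_{2m}(\rho_{2m})=P_{2m}\cT_{2m}(\rho_m)-\zeta h,\qquad\|\rho_{2m}-\rho_m\|_a\le2e^{-L}\le\frac1{2m}.
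\end{equation}
This gives \eqref{eq:H1} at $2m$. Separating the depths below $2m$ in \eqref{eq:H2},
\[
u=h+\sum_{2m\le n<\infty}p_nA_n\log B_n\mu-P_{2m}\cT_{2m}(\rho_m)\quad\text{on }\cI_m .
\]
Since $\zeta=1$ on $\cI_{2m}$, \eqref{eq:update} turns this into \eqref{eq:H2} at $2m$.

\emph{Step 4: Conclusion.}
By induction, \eqref{eq:discrepancy} holds for every power of two $m$ with $m_0\le m\le M'/K^4$.

Suppose that $M<\infty$, and take the largest such $m$. Then $m\ge cM$. Since $L(M')\ge\eps^{2/3}(M')^{1/3}$, \eqref{eq:Lscale} gives $\sqrt{mL(m)}\ge c\eps^{1/3}M^{2/3}$. Also $|\rho_m-1|\le\delta/2$. Since $J(E)\ge2|E|/\pi$, we have $C|E|/\sqrt{L(m)}\le\delta J(E)/2$ when $m_0$ is large. So \eqref{eq:discrepancy} implies \eqref{eq:main}.

Suppose that $M=\infty$. By \eqref{eq:update}, $\rho_m$ converges in $\|\cdot\|_a$ to a function $\rho$ with $\|\rho-1\|_a\le\delta/2$. In particular, $\rho$ is infinitely differentiable. Letting $m\to\infty$ in \eqref{eq:discrepancy} gives $\mu(E)=\int_E\rho\,dJ$ for every interval $E\subseteq[\delta,1-\delta]$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

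\subsection{Proof of Theorem~\ref{thm:mixed}}\label{sec:proofmixed}
A Poisson variable whose mean is at least the integer $m$ is at least $m$ with probability at least $\frac12$. Hence $\bbP[N\ge m]\ge\frac12\bbP[W\ge m/\lambda]$, and \eqref{eq:weibull} gives
\[
\Psi(m)\le C\big(1+(m/\lambda)^\beta\big).
\]
Since $W>0$ almost surely, $\Psi(m)\to0$ for each fixed $m$ as $\lambda\to\infty$. By dominated convergence, the terms with $m\le\lambda$ contribute $o(1)$ to $\Sigma(M)$. The other terms contribute at most
\[
C\lambda^{-3\beta/2}\sum_{\lambda<m\le M}m^{3(\beta-1)/2}\le
\begin{cases}
C\lambda^{-3\beta/2}M^{(3\beta-1)/2},&\beta>1/3,\\
C\lambda^{-1/2}\log M,&\beta=1/3,\\
C\lambda^{-1/2},&\beta<1/3 .
\end{cases}
\]
In the three cases, take $M=\lfloor c\lambda^{3\beta/(3\beta-1)}\rfloor$, $M=\lfloor e^{c\sqrt\lambda}\rfloor$ and $M=\infty$, respectively, with $c$ small. The first two statements follow from \eqref{eq:count}, and the density statement follows from Theorem~\ref{thm:main}. In the third case, the singular part has mass at most $1-(1-\delta)J([\delta,1-\delta])$ for all large $\lambda$, and $\delta$ is arbitrary.\hfill$\blacksquare$

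\subsection{Proof of Proposition~\ref{prop:finite}}\label{sec:prooffinite}
For an optimal input $\mu$,
\begin{equation}\label{eq:uform}
u=\sfC+(\bbE N)\,h_2+\sum_np_nA_n\log q_n,\qquad|\log q_n|\le Cn .
\end{equation}

1) If $\bbE N^2<\infty$, the series in \eqref{eq:uform} is continuously differentiable on $[0,1]$. Hence $u'(x)\to+\infty$ as $x\downarrow0$, and $u>0$ on some interval $(0,x_1)$.

Let $x_0=\min\supp(\mu)$. Since $\sfC>0$, the law $\mu$ is not a point mass, so $x_0<1$. If $x_0>0$, then \eqref{eq:kkt} forces $u'(x_0)=0$. But
\[
u'(x_0)=\sum_{n\ge1}np_n\sum_{y=0}^{n-1}b_{n-1,y}(x_0)\log\frac{(1-x_0)q_n(y+1)}{x_0q_n(y)}>0 .
\]
Indeed, $(1-x_0)q_n(y+1)-x_0q_n(y)=\int(x-x_0)x^y(1-x)^{n-1-y}d\mu\ge0$, with strict inequality for $y=n-1$. So $x_0=0$, and $0$ is an isolated point of the support. The same argument applies at $1$.

2) For complex $x$, we have $\sum_y|b_{n,y}(x)|=(|x|+|1-x|)^n$. So the series in \eqref{eq:uform} is holomorphic where $|x|+|1-x|<e^s$, and $u$ is real analytic on $(0,1)$. By the proof of 1), it has no zeros in $(0,1)$ near either endpoint. It therefore has finitely many zeros, and these include the support.

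3) Give the points $0,\frac12,1$ masses proportional to $t/2,1,t/2$. Put $g_n(x)=1-x^n-(1-x)^n$ and $\alpha_n=\log(1+2^{n-1}t)$. For this input,
\[
i(x)-i(0)=-(\bbE N)\,h_2(x)+\sum_{n\ge2}p_n\alpha_ng_n(x).
\]
At $x=\frac12$, this is nonpositive for $t=1$ and tends to infinity with $t$. Choose $t\ge1$ so that it vanishes there. Then the weights $\omega_n=p_n\alpha_ng_n(\frac12)$ sum to $(\bbE N)\log2$.

Put $v=4x(1-x)$. We have $g_2(x)/g_2(\frac12)=v$. For $n\ge3$, the bounds $g_n(x)\le2(n-1)x(1-x)$, $g_n(x)\le g_n(\frac12)$ and $g_n(\frac12)\ge\frac12$ give
\[
g_n(x)/g_n(\tfrac12)\le\min\{1,nv\}\le v+nv(1-v).
\]
The function $1-h_2(x)/\log2$ is a power series in $1-v$ without constant term. Its coefficients are nonnegative and sum to one, and the linear coefficient is $1/(2\log2)<\frac34$. Hence $h_2(x)/\log2\ge v+\frac14v(1-v)$. It follows that
\[
i(x)-i(0)\le v(1-v)\Big(\sum_{n\ge3}n\omega_n-\frac{\omega_2}4\Big).
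\]
Since $t\ge1$, we have $\alpha_n\le(n-1)\alpha_2$, while $\omega_2=p_2\alpha_2/2$. By the hypothesis, the bracket is nonpositive. Thus $i\le i(0)$ on $[0,1]$, with equality at $0,\frac12,1$, and Lemma~\ref{lem:kkt} shows that the input is optimal.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
When the number of trials of a binomial channel is random, its mean does not determine the size or even the type of the optimal input. At large mean and fixed shape, negative binomial depth requires at least linearly many mass points, and Poisson--log-normal depth requires a continuum. Both facts follow from one summability condition on the tail of the depth.

We have proved only that this condition is sufficient. The Gaussian counting law \cite{fan,li} suggests that the exponents in Theorem~\ref{thm:mixed} are sharp when $-\log\bbP[W\ge s]\asymp s^\beta$, but we have no matching upper bounds. For such gains with $1/3\le\beta<1$, we do not know whether the support is always finite. It also remains to describe how the atoms near the endpoints give way to the density in the log-normal case, and to extend the results to the multinomial channel.

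\end{document}
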